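# An Accelerated Dual Logarithmic Barrier Method for Linear Optimization: Below the Square-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum interior point methods based on linear system solvers are efficient when their Newton systems are well conditioned. Their classical counterpart, path following with conjugate gradients, takes $\widetilde O(\sqrt{n\kappa})$ matrix–vector products to halve the duality gap. Here $n$ is the number of inequalities, and $\kappa$ bounds the condition number of the normal equations along the central path. We give a classical randomized algorithm that takes $\widetilde O(n^{1/4}\kappa^{3/4})$ products. This improves the earlier bound throughout the range in which that bound beats reading the whole matrix. If the spectral bounds hold uniformly over each halving of the gap, the cost is $\widetilde O(n^{1/4}\sqrt\kappa)$. The algorithm solves no linear system. It jumps between distant centers by accelerating a spectrally truncated dual barrier. We also construct problems with $\kappa=O(\log^4 n)$ on which path following needs $\widetilde\Omega(\sqrt n)$ iterations, whichever linear solver it uses. On these problems, the total number of products in our algorithm is quadratically smaller than that iteration count.

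## 1 Introduction

Quantum interior point methods (QIPMs) for linear optimization (LO) usually keep the outer loop of a classical interior point method (IPM) and pass each Newton system to a quantum solver [1, 2, 3, 4]. Their cost therefore contains the $\sqrt n$ iteration count and a power of a condition number. To judge their advantage, one needs to know what a classical algorithm can do under the same conditioning assumption.

The dual logarithmic barrier method of Wu, Sampourmahani, Mohammadisiahroudi and Terlaky [3] makes this question precise. For $A\in\mathbb R^{m\times n}$, it solves only normal equations with matrix $AS^{-2}A^T$, and only to constant relative accuracy. Let $\kappa$ bound the condition numbers of these matrices. Each halving of the duality gap costs $\widetilde O(m\sqrt n\,\kappa)$ quantum memory (QRAM) queries and $O(\sqrt n)$ classical products with $A$ and $A^T$. A sequel [4] moves these products to the quantum computer, and compares itself with a classical cost of order $n^{2.5}$ for dense problems.

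The closest classical works are the matrix-free and inexact IPMs of Gondzio [5] and of Bellavia, Gondzio and Porcelli [6]. With conjugate gradients (CG), a short-step method uses $\widetilde O(\sqrt{n\kappa})$ products per halving. We know of no better bound in terms of $n$ and $\kappa$, apart from the $m\le n$ products that reveal all of $A$. Vladu [7] avoids Hessian evaluations by learning a preconditioner, but still follows the path.

Other algorithms have no dependence on $\kappa$. These include the fast classical IPMs [8, 9, 10], whose bounds are at least quadratic in $m$, and the quantum method of Apers and Gribling [11] for very tall problems. First-order methods have guarantees in terms of Hoffman constants or the geometry of level sets [12, 13], which are different parameters.

We show that the factor $\sqrt n$ can be beaten classically.

* **Theorem 1** solves an LO problem with $\widetilde O(n^{1/4}\kappa^{3/4})$ products per halving of the gap. For sparse problems with polylogarithmic $\kappa$, the running time falls from $n^{3/2}$ to $n^{5/4}$.
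* **Theorem 2** attains $\widetilde O(\sqrt{n\kappa})$ products when $\kappa$ is the condition number of the *last* Newton system alone. It needs no feasible starting point.
* **Theorem 3** shows that path following needs $\widetilde\Omega(\sqrt n)$ iterations even for polylogarithmic $\kappa$.

To see where $n^{1/4}$ comes from, suppose that the barrier Hessian is close to the identity along the path. The center with half the current gap is then at distance $O(\sqrt n)$, and its barrier objective grows at least linearly away from it. On a smooth function with such growth, an accelerated gradient method covers distance $D$ in about $\sqrt D$ steps. However, the barrier is not smooth, and accelerated iterates can leave its domain. We replace it by a globally smooth function that agrees with it wherever its Hessian is small. We then show that a coarse substitute for the gradient, computable with polylogarithmically many products, preserves acceleration without accumulating error.

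The tools have earlier sources. We use Nesterov's smoothing principle [14] and the primal–dual view of acceleration [15]. The gradient substitute adapts width-independent packing algorithms [16, 17, 18]. Reweighting to exploit a hidden well-conditioned matrix also appears in [19]. Parametrizing centers by objective value is familiar from the method of centers [20]. The lower bound follows the redundant Klee–Minty constructions of [21], with the new requirement that all normal matrices be well conditioned.

Section 2 collects the preliminaries, Section 3 contains the algorithms and proofs, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Notations

The vector of ones is $e$. Products, quotients and powers of vectors are entrywise, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|h\|_M=(h^TMh)^{1/2}$. For $M\succeq0$, let $\|M\|_p=(\operatorname{tr}M^p)^{1/p}$. With $\varphi$ denoting the failure probability, $\widetilde O(B)$ means $B\cdot\operatorname{polylog}(nB/\varphi)$.

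### 2.2 Linear Optimization Problems

Let $A\in\mathbb R^{m\times n}$ have rank $m$ and nonzero columns $a_1,\dots,a_n$. Let $n\ge2$ and $b\neq0$. Consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: s(y):=c-A^Ty\ge0\}.$$

**Assumption 1.** Both problems have strictly feasible points.

### 2.3 Dual Logarithmic Barrier

Let $F(y)=-\sum_i\log s_i(y)$, so that $\nabla F=As^{-1}$ and $\nabla^2F=AS^{-2}A^T$. We index the central path by $t=1/\mu$. The center $y_t$ solves $\nabla F(y_t)=tb$. Put

$$s_t=s(y_t),\quad H_t=\nabla^2F(y_t),\quad \Lambda_t=\lambda_{\max}(H_t),\quad \rho_t=\lambda_{\min}(H_t)^{-1/2},\quad v(t)=b^Ty_t .$$

Differentiation gives $\dot y_t=H_t^{-1}b$. Since $tb=AS_t^{-1}e$,

$$0<\dot v(t)=b^TH_t^{-1}b=\|\dot y_t\|_{H_t}^2\le n/t^2. \tag{1}$$

For $s(y)>0$, the standard proximity measure [3, 22] is

$$\delta(y,t)=\|\nabla F(y)-tb\|_{\nabla^2F(y)^{-1}}=\min\{\|e-t\,s(y)x\|:Ax=b\}.$$

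If $\delta(y,t)\le1/2$, the minimizing $x$ is primal feasible and $x^Ts(y)\le2n/t$.

**Lemma 1.** *Let $s=s(y)$ and $r=\|y-y_t\|_{H_t}=\|s/s_t-e\|$.*

*(a) If $s>0$, then $(\nabla F(y)-tb)^T(y-y_t)=\sum_i\frac{(s_i-s_{t,i})^2}{s_is_{t,i}}\ge\frac{r^2}{1+r}$.*

*(b) If $t/2\le t'\le2t$, then $H_{t'}\preceq9n^2H_t$.*

*(c) If $r\le1/2$, then $s>0$, $\delta(y,t)\le r$, and $\|\nabla F(y)-tb\|\le2\sqrt{\Lambda_t}\,r$.*

*(d) If $\delta(y,t)\le1/2$, then $s_t/2\le s\le2s_t$ and $r\le1$.*

*Proof.* (a) Expand the inner product and use $s\le(1+r)s_t$.

(b) For $y=y_{t'}$, the sum in (a) equals $(t'-t)(v(t')-v(t))$, which is at most $n/2$ by (1). Thus corresponding slacks differ by a factor of at most $3n$.

(c) We have $s\ge s_t/2$ and $\nabla F(y)-tb=AS^{-1}(e-s/s_t)$.

(d) Let $r'=\|s_t/s-e\|$. The sum in (a) lies between $r'^2/(1+r')$ and $r'/2$. Hence $r'\le1$, and the sum is at most $1/2$. Every slack ratio therefore lies in $[1/2,2]$, and $r^2$ is at most twice the sum. ∎

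### 2.4 Condition Numbers and Computational Model

**Definition 1.** For the interval of values of $t$ to be traversed, let

$$\kappa=\max_t\Lambda_t\rho_t^2,\qquad \bar\kappa=\max_{t\le t'\le2t}\Lambda_{t'}\rho_t^2 .$$

Thus $\kappa$ is the largest condition number of a normal matrix on the path. Up to a constant, it is the quantity $\kappa^2(AS^{-1})$ of [3]. The parameter $\bar\kappa\ge\kappa$ also compares eigenvalues at different points within one halving of $\mu$.

A *product* is a multiplication of a vector by $A$ or $A^T$. We use exact real arithmetic, with unit-cost logarithms, rounding and random samples. Our algorithms perform $O(n)$ further operations per product.

Positive scaling of an inequality changes none of $y_t$, $H_t$ and $\delta$. We therefore assume

$$1/2\le\|a_i\|\le1\quad\text{for all }i. \tag{2}$$

This normalization needs the numbers $\|a_i\|^2$ within a factor of two. Multiplying $A^T$ by $O(\log(n/\varphi))$ Gaussian vectors provides them with probability at least $1-\varphi$.

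## 3 Accelerated Dual Logarithmic Barrier Method

We first prove convergence under an accuracy condition on the gradient substitute. We then show how to meet this condition and bound the total cost.

### 3.1 Convergence to a Distant Center

For $x>0$, $u\in\mathbb R^n$ and $L>0$, define

$$\ell(x,u)=\sum_i(1+\log x_i-x_iu_i),\qquad \mathcal X_L=\{x>0:AX^2A^T\preceq LI\}.$$

The set $\mathcal X_L$ is bounded, and it is convex because $\|AX\|$ is convex in $x$. For $s(y)>0$ we have $F(y)=\max_{x>0}\ell(x,s(y))$, attained at $x=s(y)^{-1}$. Restricting the maximum to $\mathcal X_L$ leaves the value unchanged wherever $\nabla^2F(y)\preceq LI$. The restricted problem has a semidefinite constraint, so we relax its optimality condition. Fix $K\ge1$.

**Definition 2.** An *$L$-truncation* of $u\in\mathbb R^n$ is a vector $x\in\mathcal X_{KL}$ such that

$$(x^{-1}-u)^T(\bar x-x)\le0\qquad\text{for all }\bar x\in\mathcal X_L. \tag{3}$$

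The entries of $u$ may be negative. Section 3.2 computes truncations with $K=O(\log^2n)$.

**Lemma 2.** *Let $\Psi(u)=\sup_{x\in\mathcal X_{KL}}\ell(x,u)$. For $x\in\mathcal X_{KL}$, $d\in\mathbb R^m$ and $w=x^{-1}+A^Td$,*

$$\Psi(w)\le\ell(x,w)+\tfrac{KL}2\|d\|^2.$$

*Proof.* Take $x'\in\mathcal X_{KL}$. By Taylor's theorem, some $\tilde x$ on the segment $[x,x']$ satisfies

$$\ell(x',w)-\ell(x,w)=-d^TA(x'-x)-\tfrac12\|(x'-x)/\tilde x\|^2.$$

Since $\tilde x\in\mathcal X_{KL}$, we have $\|A(x'-x)\|\le\sqrt{KL}\,\|(x'-x)/\tilde x\|$. Maximizing the resulting scalar quadratic gives the claim. ∎

Below, $\mathcal Y$ is either $\mathbb R^m$ or a hyperplane, and $P_{\mathcal Y}$ is the Euclidean projection onto it.

**Algorithm 1: $\mathrm{ACC}(z^0,\mathcal Y,g,L,T)$**

1. Set $w^0=0$, $\alpha_k=\frac{k}{2KL}$, $\gamma_k=\frac2{k+1}$ and $\Gamma_k=\frac{k(k+1)}{4KL}$.
2. For $k=1,\dots,T$:
   * $u^k=(1-\gamma_k)w^{k-1}+\gamma_ks(z^{k-1})$;
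   * $x^k=$ an $L$-truncation of $u^k$;
   * $z^k=P_{\mathcal Y}\big(z^{k-1}-\alpha_k(Ax^k-g)\big)$;
   * $w^k=(x^k)^{-1}-\gamma_kA^T(z^k-z^{k-1})$.
3. Return $\bar y=\Gamma_T^{-1}\sum_{k=1}^T\alpha_kz^k$.

**Lemma 3.** *Let $\mathcal L(x,y)=\ell(x,s(y))-g^Ty$. For every $\bar x\in\mathcal X_L$ and every $y^*\in\mathcal Y$ with $s(y^*)>0$,*

$$\mathcal L(\bar x,\bar y)\le F(y^*)-g^Ty^*+\frac{2KL\|z^0-y^*\|^2}{T^2}.$$

*Proof.* Put $\Theta_k=\Psi(w^k)-\ell(\bar x,w^k)\ge0$. The function $G_k(w)=\ell(x^k,w)-\ell(\bar x,w)$ is affine with gradient $\bar x-x^k$, and $G_k(w^{k-1})\le\Theta_{k-1}$. Moreover,

$$w^k=(1-\gamma_k)w^{k-1}+\gamma_ks(z^k)+\big((x^k)^{-1}-u^k\big).$$

By (3), the last term does not increase $G_k$. Lemma 2 therefore gives

$$\Theta_k\le(1-\gamma_k)\Theta_{k-1}+\gamma_k\big[\mathcal L(x^k,z^k)-\mathcal L(\bar x,z^k)\big]+\tfrac{KL\gamma_k^2}{2}\|z^k-z^{k-1}\|^2. \tag{4}$$

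The gradient of $\mathcal L(x^k,\cdot)$ is $Ax^k-g$. Since $z^k,y^*\in\mathcal Y$, the projection step gives

$$\begin{aligned}\alpha_k\big[\mathcal L(x^k,z^k)-\mathcal L(x^k,y^*)\big]&=(z^{k-1}-z^k)^T(z^k-y^*)\\&=\tfrac12\big(\|z^{k-1}-y^*\|^2-\|z^k-y^*\|^2-\|z^k-z^{k-1}\|^2\big).\end{aligned}$$

We have $\Gamma_k(1-\gamma_k)=\Gamma_{k-1}$, $\Gamma_k\gamma_k=\alpha_k$ and $KL\Gamma_k\gamma_k^2\le1$. Multiply (4) by $\Gamma_k$, substitute the last identity, and sum over $k$:

$$\Gamma_T\Theta_T+\sum_k\alpha_k\big[\mathcal L(\bar x,z^k)-\mathcal L(x^k,y^*)\big]\le\tfrac12\|z^0-y^*\|^2 .$$

Finally, $\mathcal L(\bar x,\cdot)$ is affine, $\mathcal L(x^k,y^*)\le F(y^*)-g^Ty^*$, and $\sum_k\alpha_k=\Gamma_T$. ∎

The next proposition converts this estimate into a distance bound. It uses the Hessian at the target only.

**Proposition 1.** *Let $y^*$ minimize $F(y)-b^Ty$ on $\mathcal Y$. Suppose that $\rho^{-2}I\preceq\nabla^2F(y^*)\preceq\frac L4I$ and $\|z^0-y^*\|\le D$. For $\sigma\in(0,1]$, let $\bar y=\mathrm{ACC}(z^0,\mathcal Y,\sigma b,\sigma^2L,T)$. Then, for all $\theta\in(0,1/2]$,*

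$$\frac{\sigma\theta}{\rho}\|\bar y-y^*\|\le\theta^2+n\log\frac1\sigma+\frac{2K\sigma^2LD^2}{T^2}. \tag{5}$$

*In particular, if $\sigma=1$ and $T^2\ge32KL\rho(\rho+D)$, then $\|\bar y-y^*\|\le D/2$.*

*Proof.* Assume $\bar y\ne y^*$. Let $s^*=s(y^*)$, $r=s(\bar y)/s^*-e$ and $h=\theta r/\|r\|$. Then $\|\bar y-y^*\|\le\rho\|r\|$. The optimality of $y^*$ on $\mathcal Y$ gives

$$-e^Tr=\nabla F(y^*)^T(\bar y-y^*)=b^T(\bar y-y^*).$$

The vector $\bar x=\sigma(e-h)/s^*$ belongs to $\mathcal X_{\sigma^2L}$, because $|h_i|\le1/2$. With $g=\sigma b$, direct substitution yields

$$\mathcal L(\bar x,\bar y)-F(y^*)+\sigma b^Ty^*=n(1-\sigma+\log\sigma)+\sum_i\big[\log(1-h_i)+\sigma h_i\big]+\sigma\theta\|r\|.$$

Each bracket is at least $-h_i^2-(1-\sigma)$. Lemma 3 now gives (5).

For $\sigma=1$, put $\epsilon=2KLD^2/T^2$ and take $\theta=\min\{\sqrt\epsilon,1/2\}$. Then $\|\bar y-y^*\|\le\rho\max\{2\sqrt\epsilon,4\epsilon\}\le D/2$. ∎

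### 3.2 Per-iteration Complexity

An iteration of Algorithm 1 costs one truncation and $O(1)$ further products. This section proves the following statement.

**Proposition 2.** *There is $K=O(\log^2n)$ such that, for all $u$ and $L$, Algorithm 2 returns an $L$-truncation of $u$ with probability at least $1-\varphi$. It always stops after $O(\log^4n\,\log(n/\varphi))$ products.*

Let $p$ be the least odd integer with $p\ge\max\{3,\log_2n\}$. We need a trace inequality of the kind used in [17, 18].

**Lemma 4.** *If $M\succ0$ is $m\times m$ and $0\preceq\Delta\preceq M/p$, then*

$$\|M+\Delta\|_p\le\|M\|_p+6\,\frac{\operatorname{tr}(M^{p-1}\Delta)}{\operatorname{tr}M^{p-1}}.$$

*Proof.* Let $M_\tau=M+\tau\Delta$ and $\psi(\tau)=\operatorname{tr}(M_\tau^{p-1}\Delta)$. In an eigenbasis of $M_\tau$,

$$\psi'(\tau)=\sum_{j=0}^{p-2}\sum_{k,l}\lambda_k^j\lambda_l^{p-2-j}\Delta_{kl}^2 .$$

The monomial $\lambda_k^j\lambda_l^{p-2-j}$ is the geometric mean of $\lambda_k^{p-1}/\lambda_l$ and $\lambda_l^{p-1}/\lambda_k$ with weights $(j+1)/p$ and $(p-1-j)/p$. The arithmetic–geometric mean inequality, the symmetry of $\Delta$, and $\Delta M_\tau^{-1}\Delta\preceq\Delta/p$ give

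$$\psi'(\tau)\le(p-1)\operatorname{tr}(M_\tau^{p-1}\Delta M_\tau^{-1}\Delta)\le\psi(\tau).$$

Thus $\psi\le3\psi(0)$ on $[0,1]$, and $\operatorname{tr}(M+\Delta)^p\le\operatorname{tr}M^p+3p\,\psi(0)$. By concavity of the $p$th root, the norm increases by at most $3\psi(0)/\|M\|_p^{p-1}$. Hölder's inequality gives $\operatorname{tr}M^{p-1}\le m^{1/p}\|M\|_p^{p-1}\le2\|M\|_p^{p-1}$. ∎

It suffices to treat $L=1$. In general, truncate $\sqrt L\,u$ and multiply the result by $\sqrt L$. Set

$$\eta=\frac1{3p},\qquad N=\lceil\log_{1+\eta}(10n)\rceil .$$

For the current vector $x$, write

$$M=I+AX^2A^T,\quad Y=\frac{M^{p-1}}{\operatorname{tr}M^{p-1}},\quad \pi_i=1-u_ix_i,\quad \Pi=\sum_i\pi_i,\quad \Pi^-=\sum_i\min\{1,\pi_i\}.$$

**Algorithm 2: Truncation of $u$ for $L=1$**

1. If $u_i\le0$, set $x_i=n^{-1/2}$. Otherwise, let $x_i$ be the largest number not exceeding $n^{-1/2}$ of the form $(1+\eta)^{-j}/u_i$, with $j\ge0$ an integer.
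2. Perform a *block* of $2N$ steps. In each step:
   * compute estimates $\tilde q_i$ within a factor of two of $a_i^TYa_i$, and set $q_i=\tilde q_i+1/n$;
   * let $\mathcal I=\{i:\Pi q_ix_i^2<25\pi_i\}$;
   * multiply $x_i$ by $1+\eta$ for every $i\in\mathcal I$.
3. If $\Pi^-$ is at least half its value at the start of the block, return $x$. Otherwise, go to step 2.

*Proof of Proposition 2.* **Cost.** If $u_i>0$, then $u_ix_i$ is always a nonpositive integer power of $1+\eta$, since an index with $\pi_i=0$ never enters $\mathcal I$. Hence $\pi_i\ge0$ for all $i$, and $\Pi^-\in\{0\}\cup[\eta/2,n]$. Also, $\Pi^-$ is nonincreasing and $\Pi-\Pi^-$ is nondecreasing. Every block but the last halves $\Pi^-$. There are thus $O(\log n)$ blocks and $O(\log^3n)$ steps.

For the estimates, draw a fresh Gaussian matrix $G$ with $m$ rows and $O(\log(n/\varphi))$ columns. Form $Z=M^{(p-1)/2}G$, and set $\tilde q_i=\|Z^Ta_i\|^2/\|Z\|_F^2$. This takes $O(p\log(n/\varphi))$ products per step. Apply chi-squared concentration to each $Z^Ta_i$ and to each row of $Z$. By a union bound, all estimates in all steps are valid with probability at least $1-\varphi$. Assume this event.

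**Spectral bound.** Initially $\operatorname{tr}(AX^2A^T)\le1$ by (2), so $\|M\|_p\le4$. A step adds

$$\Delta=\big((1+\eta)^2-1\big)\sum_{i\in\mathcal I}x_i^2a_ia_i^T\preceq M/p.$$

Since $\sum_{i\in\mathcal I}q_ix_i^2\le25$, we have $\operatorname{tr}(Y\Delta)\le150\eta$. By Lemma 4, a block increases $\|M\|_p$ by $O(N\eta)=O(\log n)$. The output therefore lies in $\mathcal X_K$ with $K=O(\log^2n)$.

**Condition (3).** A coordinate that is ever increased starts at a value of at least $1/(2\sqrt n)$. Since $q_i\ge1/n$, it is increased only while $x_i<5\sqrt n$. It is therefore increased at most $N$ times in total.

Let $x$ and $\Pi$ now denote final values, and put $\beta=x^{-1}-u\ge0$, so that $\Pi=\beta^Tx$. Use a superscript $j$ for values at step $j$ of the last block. The stopping rule and the monotonicity of $\Pi^-$ and $\Pi-\Pi^-$ give $\Pi^j\le2\Pi$.

Every index $i$ lies outside $\mathcal I$ in at least $N$ steps of this block. At each such step,

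$$2\Pi q_i^j\ge\frac{25\pi_i^j}{(x_i^j)^2}=\frac{25}{x_i^j}\Big(\frac1{x_i^j}-u_i\Big)\ge\frac{25\beta_i}{x_i}.$$

Take any $\bar x\in\mathcal X_1$. By (2), $\bar x\le2e$, and hence

$$\sum_iq_i^j\bar x_i^2\le2\operatorname{tr}(Y^jA\bar X^2A^T)+4\le6 .$$

Summing over the block gives $25N\sum_i\beta_i\bar x_i^2/x_i\le24N\Pi$. By Cauchy–Schwarz,

$$(\beta^T\bar x)^2\le(\beta^Tx)\sum_i\beta_i\bar x_i^2/x_i\le\Pi^2 .$$

Thus $\beta^T\bar x\le\beta^Tx$, which is (3). ∎

### 3.3 Total Complexity

A *phase* doubles $t$. After scaling $b$, it receives $y^0$ with $\delta(y^0,1)\le1/2$, and must return $y$ with $\delta(y,2)\le1/2$.

A direct jump to $y_2$ may be expensive. The parameter $\kappa$ does not control the overall scale of $H_t$, so $\rho_2$ may be tiny compared with the distance travelled. We instead jump to centers with random objective values. Such a center is likely to lie where the path moves quickly, and there $\rho_t$ is large.

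Suppose that a number $\chi\ge\min\{\kappa^{3/2},\bar\kappa\}$ is given. Note that $\chi\ge\kappa$. Define

$$\Lambda_-=\frac{\|s(y^0)^{-1}\|^2}{144n^3},\quad \Lambda_+=36n^2\|s(y^0)^{-1}\|^2,\quad \rho_+=\sqrt{\frac{\chi}{\Lambda_-}},\quad \varepsilon=\frac1{200\sqrt n},\quad \xi=\frac{\varepsilon}{4\rho_+\Lambda_+}.$$

By (2) and Lemma 1(d), the ratio $\operatorname{tr}H_1/\|s(y^0)^{-1}\|^2$ lies in $[1/16,4]$. Lemma 1(b) then gives $\Lambda_-\le\Lambda_t\le\Lambda_+$ and $\rho_t\le\rho_+$ for $t\in[1,2]$. Let $\mathcal G$ consist of the $O(\log n)$ powers of two in $[4\Lambda_-,8\Lambda_+]$.

Call $y$ *certified at $t\in[1,2]$* if $s(y)>0$ and $\|\nabla F(y)-tb\|\le\varepsilon/(2\rho_+)$. Two products and a projection onto a segment decide whether such a $t$ exists.

**Lemma 5.** *If $y$ is certified at $t$, then $\|y-y_t\|_{H_t}\le\varepsilon$ and $|b^Ty-v(t)|\le1/200$. Conversely, if $t\in[1,2]$ and $\|y-y_t\|\le\xi$, then $y$ is certified at $t$.*

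*Proof.* Let $r=\|y-y_t\|_{H_t}$. For a certified point, Lemma 1(a) and $\|y-y_t\|\le\rho_+r$ give $r/(1+r)\le\varepsilon/2$. Thus $r\le\varepsilon$, and (1) gives $|b^Ty-v(t)|\le\sqrt n\,r\le1/200$. For the converse, $r\le\sqrt{\Lambda_+}\,\xi\le1/2$, so Lemma 1(c) bounds the residual by $2\Lambda_+\xi=\varepsilon/(2\rho_+)$. ∎

For $\varphi\le1/2$, set

$$T=\Big\lceil\big(1280K\chi\sqrt n\big)^{1/2}\Big\rceil,\qquad R=\Big\lceil\log_2\frac{2\sqrt n\rho_+}{\xi}\Big\rceil,\qquad J=\Big\lceil16\log\frac{20n}{\varphi}\Big\rceil .$$

The procedure $\mathrm{JUMP}(y,\mathcal Y,L)$ starts with $z=y$, repeats $z\leftarrow\mathrm{ACC}(z,\mathcal Y,b,L,T)$ a total of $R$ times, and returns $z$. Each truncation is run with failure probability $\varphi/(RT)$.

**Algorithm 3: One phase**

1. Run $\mathrm{JUMP}(y^0,\mathbb R^m,L)$ for every $L\in\mathcal G$. Let $y$ be an output certified at $1$, and report failure if there is none.
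2. Repeat the following round $J$ times:
   * For each $W\in\{n,n/2,n/4,\dots\}$ with $W>1/40$, draw $\bar v$ uniformly from $[b^Ty+W/2,\ b^Ty+W]$. Run $\mathrm{JUMP}(y,\{z:b^Tz=\bar v\},L)$ for every $L\in\mathcal G$.
   * Replace $y$ by the point of largest objective value among $y$ and the certified outputs.
3. Return $y$.

**Theorem 1.** *Suppose that $\delta(y^0,1/\mu^0)\le1/2$ and $0<\zeta\le n\mu^0$. Let $\chi\ge\min\{\kappa^{3/2},\bar\kappa\}$ be given, where $\kappa$ and $\bar\kappa$ refer to $t\in[1/\mu^0,4n/\zeta]$. With probability at least $1-\varphi$, repeated application of Algorithm 3 returns a strictly feasible dual point whose objective value is within $\zeta$ of optimal. The number of products is*

$$\widetilde O\Big(n^{1/4}\sqrt\chi\,\log\frac{2n\mu^0}{\zeta}\Big).$$

*In particular, a phase costs $\widetilde O(n^{1/4}\kappa^{3/4})$ products given $\kappa$, and $\widetilde O(n^{1/4}\sqrt{\bar\kappa})$ products given $\bar\kappa$.*

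*Proof.* Consider one phase. Suppose that $y_{t'}$, with $t'\in[1,2]$, minimizes $F(z)-b^Tz$ on $\mathcal Y$. Suppose also that its distance $D$ from the starting point of a jump satisfies

$$D\le2\sqrt n\,\rho_+,\qquad \Lambda_{t'}\rho_{t'}(\rho_{t'}+D)\le5\chi\sqrt n. \tag{6}$$

Some $L\in\mathcal G$ lies in $[4\Lambda_{t'},8\Lambda_{t'}]$. For this $L$, Proposition 1 halves the distance bound at each of the $R$ restarts. By Lemma 5, the output is certified at $t'$ with probability at least $1-\varphi$.

In step 1 we have $t'=1$ and $D\le\rho_1$ by Lemma 1(d), so (6) holds. From then on, $y$ is always certified at some $t\in[1,2]$. Put $V=v(2)-b^Ty$. Initially $V\le n$ by (1) and Lemma 5, and $V$ never increases.

**Progress in a round.** Suppose $V>1/20$, and consider the value of $W$ with $V/2<W\le V$. By Lemma 5, its sampling interval lies in $[v(t),v(2)]$. Thus $\bar v=v(t')$ for a unique $t'\in[t,2]$, and $y_{t'}$ is the minimizer on the chosen hyperplane. A change of variables gives

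$$\mathbb E\frac1{\dot v(t')}=\frac2W\int\frac{d\bar v}{\dot v(t')}\le\frac2W .$$

Hence $\dot v(t')\ge W/4$ with probability at least $1/2$. Assume this event.

For every $\tau\in[1,2]$ we have $\|b\|^2/\Lambda_\tau\le\dot v(\tau)\le\rho_\tau^2\|b\|^2$. Therefore

$$\frac{\sqrt{\dot v(\tau)}}{\|b\|}\le\rho_\tau\le\frac{\sqrt{\kappa\,\dot v(\tau)}}{\|b\|}. \tag{7}$$

By (1) and Lemma 5,

$$D=\|y-y_{t'}\|\le\varepsilon\rho_t+\int_t^{t'}\rho_\tau\sqrt{\dot v(\tau)}\,d\tau . \tag{8}$$

We bound (8) in two ways. First, $\dot v\le n$ gives $D\le2\sqrt n\max_{t\le\tau\le t'}\rho_\tau$. This proves the first part of (6), and it bounds the left side of the second part by $3\bar\kappa\sqrt n$.

Second, (7) gives

$$D\le\frac{\sqrt\kappa}{\|b\|}\big(\varepsilon\sqrt n+v(t')-v(t)\big)\le\frac{\sqrt\kappa}{\|b\|}\Big(W+\frac1{100}\Big)\le\frac{2\sqrt\kappa\,W}{\|b\|},\qquad \rho_{t'}\ge\frac{\sqrt W}{2\|b\|}.$$

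Since $W\le n$, it follows that $D\le4\sqrt{\kappa n}\,\rho_{t'}$. The left side of the second part of (6) is thus also at most $5\kappa^{3/2}\sqrt n$. Hence (6) holds.

Consequently, conditional on the past, the round reduces $V$ to at most $3V/4$ with probability at least $1/4$. The expectation of $V\cdot\mathbf 1[V>1/20]$ contracts by a factor $15/16$ in every round. After $J$ rounds,

$$\Pr[V>1/20]\le20n(15/16)^J\le\varphi .$$

**End of the phase.** If $V\le1/20$, then $v(2)-v(t)\le0.055$. For $r=\|y_t-y_2\|_{H_2}$, Lemma 1(a) gives

$$\frac{r^2}{1+r}\le(2-t)(v(2)-v(t))\le0.055,$$

so $r\le0.27$. Then $s_t\le1.27s_2$, and $\|y-y_2\|_{H_2}\le0.27+1.27\varepsilon<1/2$. Lemma 1(c) gives $\delta(y,2)\le1/2$.

A phase thus fails with probability at most $2\varphi$. It uses $O(JRT\log^2n)$ truncations, where $R=O(\log(n\chi))$. After $k=\lceil\log_2(2n\mu^0/\zeta)\rceil$ phases we have $2n/\zeta\le t\le4n/\zeta$, so the duality gap is at most $\zeta$. Replace $\varphi$ by $\varphi/(2k+1)$ to cover all phases and the normalization (2). Proposition 2 completes the proof. ∎

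### 3.4 Dependence on a Single Newton System

In [3], iterative refinement is applied with the aim of replacing $\kappa$ by the condition number of the initial system. That scheme does not have this effect. Its refining problem is a translation and scalar dilation of the original problem. Its central normal matrices are therefore scalar multiples of the matrices $H_t$, and each refinement goes further along the same path.

For example, when one coordinate is maximized over $[-1,1]^2$, the condition number of $H_t$ is close to $1$ for small $t$ and grows like $t^2/2$. We therefore compare with the bound that [3] states before refinement. A different obstacle to refinement is studied in [23].

Dependence on a single system is nevertheless possible, if it is the last one.

**Theorem 2.** *Let $t>0$. Suppose we are given positive numbers $\lambda,\Lambda,D_0$ and a point $z\in\mathbb R^m$, not necessarily feasible, such that $\lambda I\preceq H_t\preceq\Lambda I$ and $\|z-y_t\|\le D_0$. With probability at least $1-\varphi$, a point with $\delta(y,t)\le1/2$ can be computed using*

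$$\widetilde O\Big(\sqrt{n\Lambda/\lambda}\;\log^{3/2}\big(2+D_0\sqrt\Lambda\big)\Big)$$

*products.*

*Proof.* Scale $b$ so that $t=1$. Put

$$\rho=\lambda^{-1/2},\quad L=4\Lambda,\quad E=n\big(1+\log(1+D_0/\rho)\big),\quad T=\big\lceil(288KL\rho^2E)^{1/2}\big\rceil .$$

Given a bound $D\le D_0$ on $\|z-y_t\|$, let $\sigma=\min\{1,8\rho E/D\}$. Replace $z$ by $\mathrm{ACC}(z,\mathbb R^m,\sigma b,\sigma^2L,T)$.

If $\sigma=1$, then $\rho+D\le9\rho E$, and Proposition 1 gives the new bound $D/2$. If $\sigma<1$, then $1/4+n\log(1/\sigma)\le E$. Inequality (5) with $\theta=1/2$ bounds the new distance by

$$\frac{2\rho E}{\sigma}+\frac{4K\sigma L\rho D^2}{T^2}\le\frac D4+\frac D9<\frac D2 .$$

Repeat until $D\le1/(2\sqrt\Lambda)$, and apply Lemma 1(c). Proposition 2 and a union bound give the cost and the success probability. ∎

With $t=2n/\zeta$, this solves the LO problem to accuracy $\zeta$, however badly conditioned the earlier part of the path is.

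### 3.5 Comparison with Path-Following Methods

One might suspect that a well-conditioned path is nearly straight, so that an ordinary IPM could also take long steps. We show that this is false.

For $\gamma\ge1$, let $\mathcal N_\gamma$ be the set of dual feasible $y$ such that $x\,s(y)\le\gamma\mu e$ for some primal feasible $x$ and some $\mu\in(0,1]$. This set contains the dual parts of the usual $\ell_2$ and two-sided $\ell_\infty$ neighborhoods. When the method of [3] starts at $\mu^0=1$, its iterates and the segments between them lie in $\mathcal N_3$. Indeed, its iterates have $\delta\le1/2$, and its steps change each slack by a relative amount of at most $0.55$.

**Theorem 3.** *Fix $\gamma\ge1$. For infinitely many $n$ there is an LO problem satisfying Assumption 1 with the following properties.*

*(a) On the entire central path, $\kappa\le\bar\kappa=O(\log^4n)$.*

*(b) Every polygonal curve in $\mathcal N_\gamma$ from the center with $\mu=1$ to a point with duality gap at most $n/2$ has $\Omega(\sqrt n/\log^2n)$ segments.*

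*Proof.* For an integer $d\ge2$, put

$$\epsilon=1/d,\quad \lambda=1-\epsilon,\quad Q=\lceil8\gamma\epsilon^{-2}\lambda^{-2d}\rceil,\quad f_0=Q2^d,\quad f_j=2^{d-j}\ \ (1\le j\le d).$$

Then $32\le Q=O(d^2)$. Define intervals $[o_j-r_j,o_j+r_j]$ by $o_1=3f_0/4$, $r_1=f_0/8$ and

$$[o_{j+1}-r_{j+1},\,o_{j+1}+r_{j+1}]=[\epsilon\lambda r_j,\ \lambda r_j].$$

Thus $r_j=\lambda^{2j-2}Qf_j/4$ for $1\le j\le d$. The dual problem, in the variables $y=(z_0,\dots,z_d)$, is

$$\max\ -\sum_{j=0}^df_jz_j\quad\text{s.t.}\quad z_0\ge0,\qquad z_j\ge\pm\lambda(z_{j-1}-o_j)\quad(1\le j\le d).$$

Each inequality of level $j$ is repeated $f_j^2$ times. Hence $f_0^2\le n\le(1+Q^{-2})f_0^2$.

For a primal vector, let $P_0$ and $P_j^\pm$ be its sums over the groups of repeated inequalities. Put $P_j=P_j^++P_j^-$ and $P_{d+1}^\pm=0$. The primal equations read

$$P_j=f_j+\lambda(P_{j+1}^+-P_{j+1}^-).$$

The choice $P_0=f_0$, $P_j^\pm=f_j/2$ is strictly feasible. Choosing $z_0,z_1,\dots$ successively large enough gives a strictly feasible dual point. Backward induction shows that every primal feasible vector satisfies

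$$\epsilon f_j\le P_j\le2f_j\quad(0\le j\le d),\qquad |P_0-f_0|\le f_0/Q. \tag{9}$$

(a) On the central path, repeated inequalities have equal multipliers. Hence

$$t^{-2}h^TH_th=\Big(\frac{P_0}{f_0}\Big)^2h_0^2+\sum_{j=1}^d\sum_\pm\Big(\frac{P_j^\pm}{f_j}\Big)^2(h_j\mp\lambda h_{j-1})^2 .$$

By (9), this is at most $16\|h\|^2$. Keeping only the sign with the larger multiplier at each level gives the lower bound $(\epsilon/2)^2\|(I-\lambda U)h\|^2$, where $U$ is a signed shift matrix. Since $\|U\|\le1$, this is at least $\epsilon^4\|h\|^2/4$. Therefore $\bar\kappa\le256d^4$, and $d\le\log_2n$.

(b) At a point of $\mathcal N_\gamma$, sum the complementarity products of level $j\ge1$. Using (9), we obtain

$$0\le z_j-\lambda|z_{j-1}-o_j|\le\frac{2\gamma f_j^2}{P_j}\le\frac{2\gamma f_j}{\epsilon}\le\epsilon\lambda r_j. \tag{10}$$

At the start of the curve, $z_0=f_0^2/P_0>7f_0/8$. At its end, $P_0z_0\le n/2$ for some primal feasible vector, so $z_0<5f_0/8$.

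We claim that, for $0\le j\le d$, the curve has $2^j+1$ successive points at which $z_j$ is alternately at least $o_{j+1}+r_{j+1}$ and at most $o_{j+1}-r_{j+1}$. The case $j=0$ was just shown. At each point found for $j-1$, (10) gives $z_j\ge\lambda r_j$. Between two successive such points there is one with $z_{j-1}=o_j$, and there (10) gives $z_j\le\epsilon\lambda r_j$. This proves the claim.

Thus $z_d$ has $2^d$ alternating falls and rises along the curve. The number of segments is at least $2^d=f_0/Q=\Omega(\sqrt n/\log^2n)$. ∎

The small number of variables is inessential. Append $f_0^2$ independent nonnegative variables, each with objective coefficient $-1$. Then $m=\Theta(n)$, and the theorem holds with $n/4$ in place of $n/2$. The theorem concerns the central path of the given formulation, so it does not cover methods that delete or reweight constraints.

Table 1 lists the cost of halving the duality gap, without logarithmic factors.

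| Algorithm | Linear system solver | QRAM queries | Classical products | Total for $m,\operatorname{nnz}(A)=\Theta(n)$ |
|---|---|---|---|---|
| Short-step IPM | CG | – | $\sqrt{n\kappa}$ | $n^{3/2}\kappa^{1/2}$ |
| Quantum dual barrier [3] | Quantum, with tomography | $m\sqrt n\,\kappa$ | $\sqrt n$ | $n^{3/2}\kappa$ |
| **Theorem 1**, given $\kappa$ | none | – | $n^{1/4}\kappa^{3/4}$ | $n^{5/4}\kappa^{3/4}$ |
| **Theorem 1**, given $\bar\kappa$ | none | – | $n^{1/4}\bar\kappa^{1/2}$ | $n^{5/4}\bar\kappa^{1/2}$ |

*Table 1: Complexity of methods governed by the conditioning of the normal equations. Here $\operatorname{nnz}(A)$ is the number of nonzero entries of $A$.*

The gain over CG is a factor $(n/\kappa)^{1/4}$. It disappears only when $\kappa\ge n$, where the CG bound already allows enough products to read $A$.

Up to logarithms, our total number of products is below the classical products of [3] alone when $\kappa<n^{1/3}$. Our total arithmetic is below its QRAM query bound alone when $\operatorname{nnz}(A)<m(n\kappa)^{1/4}$. For dense problems with $m=\Theta(n)$, we obtain $\widetilde O(n^{9/4}\kappa^{3/4})$ operations without fast matrix multiplication. This improves the classical $n^{2.5}$ benchmark used in [4].

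## 4 Conclusion

The assumption that makes a quantum linear solver efficient inside the dual barrier method also lets a classical algorithm skip almost all of the central path. The resulting method needs $\widetilde O(n^{1/4}\kappa^{3/4})$ products per halving of the gap. Path following can need $\widetilde\Omega(\sqrt n)$ iterations under the same assumption, even with free linear solves.

The result is theoretical. The analysis assumes exact arithmetic, and the cost of a phase hides about ten logarithmic factors. It does not exclude a quantum advantage for dense or very tall problems. We have not shown that the exponent $1/4$ is optimal among all matrix–vector algorithms. It is also open whether $\kappa^{3/4}$ can be replaced by $\sqrt\kappa$, the dependence already needed for a single linear system [24].

## References

[1] I. Kerenidis and A. Prakash. A quantum interior point method for LPs and SDPs. *ACM Trans. Quantum Comput.*, 2020.

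[2] B. Augustino, G. Nannicini, T. Terlaky and L. F. Zuluaga. Quantum interior point methods for semidefinite optimization. *Quantum*, 2023.

[3] Z. Wu, P. Sampourmahani, M. Mohammadisiahroudi and T. Terlaky. A quantum dual logarithmic barrier method for linear optimization. arXiv:2412.15977, 2024.

[4] M. Mohammadisiahroudi, Z. Wu, P. Sampourmahani, J.-K. You and T. Terlaky. Optimal scaling quantum interior point method for linear optimization. arXiv:2512.04510, 2025.

[5] J. Gondzio. Matrix-free interior point method. *Comput. Optim. Appl.*, 2012.

[6] S. Bellavia, J. Gondzio and M. Porcelli. An inexact dual logarithmic barrier method for solving sparse semidefinite programs. *Math. Program.*, 2019.

[7] A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.

[8] Y. T. Lee and A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. *FOCS*, 2015.

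[9] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM*, 2021.

[10] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[11] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.

[12] D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

[13] Z. Xiong and R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.

[14] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[15] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.

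[16] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.

[17] Z. Allen-Zhu, Y. T. Lee and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. *SODA*, 2016.

[18] A. Jambulapati, J. Li and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.

[19] J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. *COLT*, 2023.

[20] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 1988.

[21] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 2008.

[22] C. Roos, T. Terlaky and J.-P. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, 1997.

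[23] H. Graven and G. Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419, 2026.

[24] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
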